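# Tilting heavy tails on rounded backgrounds

Claude

*Autonomous unpublished manuscript*

## Summary

The mean of a heavy-tailed population can be estimated by reweighting the tail of a related background sample, a method that leaves any rounding in the data intact. We ask whether rounding affects the attainable rate of convergence. We find the minimax exponent when the density ratio is an unknown analytic function of $\log x$, for example an exponential tilt by an unknown mixture of powers. Apart from the tail index, the exponent depends on the background only through its number of distinct values per unit of $\log x$. It is a ratio of elliptic integrals and is strictly increasing in this number. The known exponent for tilting above a threshold is optimal only when the number is zero. In all other cases we improve on it by a power of the sample size, and the gain persists when the second-order parameter vanishes.

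## 1. Introduction

We consider estimating the mean $\mu$ of a nonnegative heavy-tailed population from a sample $X_1,\ldots,X_n\sim F$, with the help of an independent sample $Y_1,\ldots,Y_N\sim F_0$ from a related background population. The tail index $\gamma$ lies between $1/2$ and $1$, so the mean is finite and the variance is not. For example, the $X_i$ might be donations made under a new campaign and the $Y_i$ past donations. Such data are rarely continuous. People give 100, 200 or 500, and the gaps between the values that occur grow with the values themselves.

Fithian & Wager (2015), building on Efron & Tibshirani (1996), proposed modelling $F$ above a threshold $t$ as an exponential tilt of $F_0$, with a sufficient statistic such as $1-t/x$. When both tails satisfy the condition of Hall (1982) with second-order parameter $\beta$, their estimator has asymptotic mean squared error $O\{n^{-(1-w)}\}$ at its best threshold, where
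$$w=\frac{2\gamma-1}{1+2\gamma\beta}.\tag{1}$$
As $\beta\to0$ this reverts to the rate $n^{2\gamma-2}$ of Winsorization. They stress that the fitted law inherits the rounding of the background. Their theory, however, assumes regular variation, which fails for data rounded to a fixed number of significant digits.

Does the coarseness of the background limit how well $\mu$ can be estimated? We show that it does when the sufficient statistic is unknown, and we determine by how much. If $F_0$ takes about $\rho\log x$ distinct values between $1$ and $x$, the minimax mean squared error is $n^{-\kappa+o(1)}$, where
$$\kappa=\frac{\int_w^1(\cosh h-\cosh hs)^{-1/2}\,ds}{\int_0^1(\cosh h-\cosh hs)^{-1/2}\,ds},\qquad h=\frac{1+2\gamma\beta}{2\gamma\rho}.\tag{2}$$
The exponent increases from $1-w$ at $\rho=0$ to $(2/\pi)\arccos w$ at $\rho=\infty$. Our estimator also reweights the background above a threshold, but it learns the weights from the observations below the threshold.

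Without a background, the best known rates come either from moment conditions (Devroye et al., 2016; van Parys & Zwart, 2026), which do not improve on the Winsorization exponent, or from fitting a Pareto tail (Peng, 2001), possibly with a bias correction (Brahimi et al., 2013). Li et al. (2019) use mixtures of powers as tail models. Polyanskiy & Wu (2019) derive minimax rates for linear functionals by complex analysis. Brown & Grabovsky (2024) find an arcsine exponent for deterministic extrapolation of completely monotone functions from an interval, the closest relative of our case $\rho=\infty$. Our proofs use rational interpolation (Walsh, 1935) and the constrained equilibrium measures of Rakhmanov (1996) and Dragnev & Saff (1997). The fact that discrete sampling hampers the recovery of analytic functions is familiar in numerical analysis (Platte et al., 2011).

## 2. Extrapolating the density ratio

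### 2.1. A model for the tilt

Fix $M>1$ and an integer $k\ge0$. For $\beta\ge0$, let $\mathcal F_\beta$ be the set of laws $F$ on $[0,\infty)$ that satisfy $dF=\lambda\,dF_0$ on $(1,\infty)$, with
$$\lambda(x)=c+x^{-\beta}L(\log x),\qquad |c|\le M,\qquad |L(u)|\le M(1+|u|)^k\quad(\operatorname{Re}u>0),\tag{3}$$
for some function $L$ analytic in the right half-plane. The lower limit $1$ is a choice of units. As in Fithian & Wager (2015), the model describes the recorded values, whether or not they are round.

For a suitable $M$, the class contains the exponential tilts of the tail of $F_0$ by
$$T(x)=\int_{[\beta,\infty)}x^{-\theta}\,d\pi(\theta),\tag{4}$$
where $\pi$ is a signed measure of bounded total variation. The statistic $1-t/x$ corresponds to a point mass at $\theta=1$. The class also contains ratios of generalized Pareto densities with a common tail index, with $\beta=1$, and ratios of log-gamma densities with a common tail index, with $\beta=0$. Compared with Hall's condition, (3) asks much more of the ratio, but it asks for no smoothness of $F_0$.

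### 2.2. The resolution of a background

We assume that $1-F_0(x)=x^{-1/\gamma+o(1)}$ as $x\to\infty$, with $1/2<\gamma<1$. The resolution of $F_0$ is
$$\rho=\lim_{x\to\infty}\frac{\text{number of support points of }F_0\text{ in }(1,x]}{\log x}\in[0,\infty].$$
The following condition rules out support points that are nearly coincident or nearly empty.

**Condition 1.** The limit $\rho$ exists. If $0<\rho<\infty$, the support points $1<x_1<x_2<\cdots$ satisfy $\inf_i x_{i+1}/x_i>1$ and $F_0(\{x_i\})=x_i^{-1/\gamma+o(1)}$. If $\rho=\infty$, then $F_0(qx)-F_0(x)=x^{-1/\gamma+o(1)}$ for every fixed $q>1$.

For $0<\rho<\infty$, a *ladder of resolution* $\rho$ is a sequence of intervals $S_1,S_2,\ldots$ of positive $F_0$-mass, possibly single points, such that
$$\inf S_1>1,\qquad \inf_i\frac{\inf S_{i+1}}{\sup S_i}>1,\qquad \sup_{x\in S_i}\Big|\log x-\frac i\rho\Big|=o(i),\qquad F_0(S_i)=e^{-i/(\gamma\rho)+o(i)}.$$
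The support points of a background of finite positive resolution form such a ladder. A background of infinite resolution has a ladder of every finite resolution $\rho$: take the intervals $(e^{i/\rho},e^{(i+1/2)/\rho}]$ for all large $i$.

### 2.3. Constructing the estimator

Fix a ladder of resolution $\rho$, and let $w$, $h$ and $\kappa$ be as in (1) and (2). Put
$$a=\frac1{2\gamma}+\beta,\qquad b=\frac\beta a,\qquad \ell=\frac{\log n}2,\qquad t=n^{\gamma(1-\kappa)/(2\gamma-1)}.$$
Let $A$ be the constant that makes $p(s)=A(\cosh h-\cosh hs)^{-1/2}$ a probability density on $(0,1)$. Let $R=A(\cosh h-\cos\Theta)^{-1/2}$, with $\Theta$ uniform on $(0,\pi)$.

First, we thin the ladder. We retain step $i$ if the integer part of $\sum_{i'\le i}\operatorname{pr}(R>i'h/\ell)$ increases at $i$. Call the retained steps $C_1,\ldots,C_m$. Then $m$ is of order $\log n$, and for large $n$ all the $C_j$ lie below $t$.

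Second, we extrapolate from one point $\xi_j$ in each $C_j$. Write $v=a\log x$ and $v_j=a\log\xi_j$, and define
$$Q(z)=\frac{\prod_{j=1}^m(z-v_j)}{\prod_{j=k+3}^m(z+v_j)},\qquad I_j(v)=\frac{Q(v)}{Q'(v_j)(v-v_j)},$$
$$\varphi(\theta)=\sum_j\frac{e^{\theta v_j}}{Q'(v_j)},\qquad D(v)=e^{bv}-\sum_jI_j(v)e^{bv_j}.$$
For $x>t$ we approximate $\lambda(x)$ by $\sum_j\omega_j(x)\lambda(\xi_j)$, where
$$\omega_j(x)=e^{-b(v-v_j)}\left\{I_j(v)+\frac{D(v)}{\varphi(b)Q'(v_j)}\right\}.\tag{5}$$
The first term interpolates $L$. The second makes the weights sum to one, which removes the unknown $c$; we omit it when $\beta=0$.

Finally, we replace $\lambda(\xi_j)$ by data. If the steps are single points, let $\hat\lambda_j$ be the frequency of $\xi_j$ among the $X_i$ divided by its frequency among the $Y_i$. Our estimator is then
$$\hat\mu=\frac1n\sum_{X_i\le t}X_i+\frac1N\sum_{Y_i>t}\hat\lambda(Y_i)\,Y_i,\qquad \hat\lambda(x)=\sum_j\omega_j(x)\hat\lambda_j.$$
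For general steps we average over the choice of points. Let $P$ be $F_0$ if it is known, and the empirical law $\hat F_0$ otherwise. For $z\in C_j$, let $W_j(z)$ be the expectation of $\int_{x>t}x\,\omega_j(x)\,dP(x)$ when $\xi_j=z$ and the other $\xi_i$ are drawn independently from $P(\cdot\mid C_i)$. Set
$$\hat\mu=\frac1n\sum_{X_i\le t}X_i+\frac1n\sum_{j=1}^m\sum_{X_i\in C_j}\frac{W_j(X_i)}{P(C_j)},\tag{6}$$
with $\hat\mu=0$ if some $P(C_j)$ vanishes.

## 3. Asymptotic theory

We begin with a known background, the limiting case $N=\infty$. We extend (2) by setting $\kappa=1-w$ when $\rho=0$ and $\kappa=(2/\pi)\arccos w$ when $\rho=\infty$. All proofs are in the Appendix.

**Theorem 1.** *Suppose that $F_0$ satisfies Condition 1 with $1/2<\gamma<1$ and $0\le\rho\le\infty$. Then, for every $\beta\ge0$,*
$$\inf_{\tilde\mu}\ \sup_{F\in\mathcal F_\beta}E\{(\tilde\mu-\mu)^2\}=n^{-\kappa+o(1)},$$
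*where the infimum is over all functions of $X_1,\ldots,X_n$ and $F_0$. The result is unchanged if $F$ is further restricted to be an exponential tilt by a statistic of the form (4).*

Every loss of resolution therefore costs a power of $n$, as the next result shows.

**Proposition 1.** *For fixed $\gamma$ and $\beta$, the exponent $\kappa$ is continuous and strictly increasing in $\rho\in[0,\infty]$.*

The reason is that an analytic perturbation of $\lambda$ that is small on the bulk of the support must remain small for some distance into the tail. On a sparse support it can be large between the support points, and it then recovers sooner.

The improvement over $1-w$ does not come from the model alone. Winsorization is the sample average of a statistic of fixed shape, rescaled by a threshold. On a Pareto background, so is the linearization at $F_0$ of the estimator of Fithian & Wager (2015), or of any variant with finitely many bounded sufficient statistics that are functions of $x/t$. Such averages gain nothing from (3).

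**Proposition 2.** *Let $1-F_0(x)=x^{-1/\gamma}$ for $x\ge1$. Let $\psi(y)=y$ for $y\le1$, with $\int\psi^2\,dF_0<\infty$, and put $\hat\mu_t=n^{-1}\sum_it\psi(X_i/t)$. Then*
$$\inf_{t\ge1}\ \sup_{F\in\mathcal F_\beta}E\{(\hat\mu_t-\mu)^2\}\ge n^{-(1-w)-o(1)}.$$

We now turn to a finite background sample. The size we need is smaller than the $N\gg n^{1/(2-2\gamma)}$ assumed by Fithian & Wager (2015).

**Theorem 2.** *Under the conditions of Theorem 1, suppose that $\rho>0$ and $N\ge n^{\kappa/(2-2\gamma)}$, and fix $\varepsilon>0$. Let $\hat\mu$ be given by (6) with $P=\hat F_0$. Use the ladder of support points if $\rho<\infty$, and a ladder of sufficiently large finite resolution if $\rho=\infty$. Then*
$$\sup_{F\in\mathcal F_\beta}\operatorname{pr}\big(|\hat\mu-\mu|>n^{-\kappa/2+\varepsilon}\big)\to0.\tag{7}$$

The tail index and the ladder are properties of the background. The parameter $\beta$ describes its relation to $F$, and need not be known.

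**Corollary 1.** *If $\rho>0$ and $N\ge n^{1/(2-2\gamma)}$, then for every $\varepsilon>0$ a single estimator satisfies (7) for all $\beta\ge0$ and $M>1$.*

## 4. Examples

### 4.1. Regularly varying backgrounds

Every regularly varying background satisfies Condition 1 with $\rho=\infty$. Rounding to whole cents preserves regular variation, so it has no effect on the exponent. The same is true of heaping on round numbers, provided that a fixed fraction of the values escapes it.

Fithian & Wager (2015) simulate from log-gamma laws with shape parameters 4 and 3, which fall outside their theory. Here $\lambda(x)=(\log x)/(3\gamma)$, so (3) holds with $\beta=0$ and $k=1$. In their experiment with $\gamma=0.8$, Winsorization has exponent $0.40$, whereas $\kappa=(2/\pi)\arccos0.6\approx0.59$.

### 4.2. Coarse backgrounds

A regularly varying variable rounded to $d$ significant digits has resolution $9\times10^{d-1}/\log10$, and one rounded to a power of $q$ has resolution $1/\log q$. Table 1 shows that the cost of rounding, although positive, is small. A background with one value per decade keeps most of the gain over the threshold exponent $1-w$.

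**Table 1.** *The minimax exponent $\kappa$. The column $\rho=0$ is the threshold exponent.*

| $\gamma$ | $\beta$ | $\rho=0$ | Powers of 10 | Powers of 2 | $\rho=\infty$ |
|---|---|---|---|---|---|
| 0.75 | 0 | 0.500 | 0.655 | 0.665 | 0.667 |
| 0.75 | 1 | 0.800 | 0.850 | 0.869 | 0.872 |
| 0.90 | 0 | 0.200 | 0.400 | 0.409 | 0.410 |

These results concern exponents. We have not determined the factors $n^{o(1)}$, and we make no claim about the performance of (6) at moderate sample sizes.

## Appendix: Proofs

### A.1. Notation

Write $\alpha=1/\gamma$, so that $h=a/\rho$, $aw=1-\alpha/2$ and $a(1-w-b)=\alpha-1$. We use $K$ for constants that do not depend on $n$ or on $F\in\mathcal F_\beta$. The tail assumption gives
$$\int x^\theta\,dF_0<\infty\quad(0\le\theta<\alpha),\qquad \int_{x\le z}x^2\,dF_0\le z^{2-\alpha+o(1)}.\tag{A1}$$
For $0<h<\infty$, the variable $R$ ranges over $[y_0,y_1]$, where $y_1=p(0)\le1$ and $y_0=y_1\tanh(h/2)$. The threshold satisfies $a\log t=\ell y_2$, where $y_2=(1-\kappa)/w$ is the average of $p$ over $(0,w)$. Since $p$ is strictly increasing,
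$$y_0<y_1<y_2<p(w).$$
Define
$$\sigma(u)=\frac{\operatorname{pr}(R>u)}h,\qquad g(y,u)=\log\frac{y+u}{|y-u|},\qquad U(y)=\int_0^{y_1}g(y,u)\sigma(u)\,du\ge0.$$

### A.2. Three lemmas

The first lemma says that $\sigma$ solves an equilibrium problem under the constraint $\sigma\le1/h$.

**Lemma 1.** *The function $U(y)+y$ is continuous and nondecreasing on $[0,\infty)$, and equals $1$ on $[y_0,y_1]$. For $0\le s<1$ we have $U'\{p(s)\}=s-1$, and*
$$\min_{y\ge y_1}\{U(y)+(1-s)y\}=\int_s^1p(u)\,du,$$
*with the minimum attained at $y=p(s)$.*

*Proof.* The function $y\mapsto\int_0^Rg(y,u)\,du$ is absolutely continuous, with derivative
$$\log\Big|1-\frac{R^2}{y^2}\Big|=\log\frac{|q-\cos\Theta|}{\cosh h-\cos\Theta},\qquad q=\cosh h-\frac{A^2}{y^2}.$$
By Jensen's formula, $E\log|2(q-\cos\Theta)|=\operatorname{arccosh}\max(|q|,1)$. Fubini's theorem therefore gives
$$U'(y)+1=h^{-1}\operatorname{arccosh}\max(|q|,1).$$
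This is nonnegative. It vanishes on $[y_0,y_1]$, where $|q|\le1$, and it equals $s$ at $y=p(s)$, where $q=\cosh hs$. Hence $U$ is convex on $[y_1,\infty)$ and the minimum is attained at $p(s)$.

Since $U(\infty)=0$ and $(1-u)p(u)\to0$ as $u\to1$,
$$U\{p(s)\}=\int_s^1(1-u)p'(u)\,du=-(1-s)p(s)+\int_s^1p(u)\,du.$$
Taking $s=0$ gives $U(y_1)+y_1=1$. ∎

**Lemma 2.** *For each $n$ let $0<v_1\le\cdots\le v_m$. Suppose that $\limsup v_m/\ell\le y_1$ and that $\ell^{-1}\sum_j\delta_{v_j/\ell}$ converges weakly to $\sigma(u)\,du$. Put $B(z)=\prod_j(z-v_j)/(z+v_j)$. Then:*

*(i) $\log|B(\ell y)|\le-\ell U(y)+o(\ell)$, uniformly in $y\ge0$;*

*(ii) for each $y'>y_1$, $\log B(\ell y)=-\ell U(y)+o(\ell)$, uniformly in $y\ge y'$;*

*(iii) if the gaps $v_{j+1}-v_j$ exceed a fixed $\delta>0$, then $|B'(v_j)|^{-1}\le e^{\ell-v_j+o(\ell)}$, uniformly in $j$.*

*Proof.* We have $-\log|B(\ell y)|=\sum_jg(y,v_j/\ell)$. Let
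$$g_\varepsilon(y,u)=\log\frac{\max(y+u,\varepsilon)}{\max(|y-u|,\varepsilon)},\qquad\text{so that}\qquad 0\le g_\varepsilon\le g\le g_\varepsilon+\log_+\frac{\varepsilon}{|y-u|}.$$
The functions $g_\varepsilon(y,\cdot)$ are uniformly bounded and uniformly Lipschitz on $[0,y_1+1]$. Hence $\ell^{-1}\sum_jg_\varepsilon(y,v_j/\ell)$ converges uniformly in $y$ to $\int g_\varepsilon\sigma$, which lies between $U(y)-2\varepsilon/h$ and $U(y)$. Letting $\varepsilon\to0$ proves (i). It also proves (ii), because there $g=g_\varepsilon$ for small $\varepsilon$.

For (iii), write $-\log|B'(v_j)|=\log(2v_j)+\sum_{i\ne j}g(v_j/\ell,v_i/\ell)$. Replacing $g$ by $g_\varepsilon$ changes the sum by at most
$$2\sum_{i\ge1}\log_+\frac{\varepsilon\ell}{i\delta}\le\frac{2\varepsilon\ell}\delta.$$
Thus $-\log|B'(v_j)|\le\ell U(v_j/\ell)+o(\ell)$. By Lemma 1, $U(v_j/\ell)\le1-v_j/\ell+o(1)$. ∎

The points of §2.3 satisfy all the hypotheses of Lemma 2. Indeed, only steps with $ih<\ell y_1$ are retained, a point of such a step has $v=ih+o(\ell)$, and the number of retained steps with $ih\le\ell y$ is $\ell\int_0^y\sigma+O(1)$. The lemma applies to every sequence of choices $\xi_j\in C_j$, so its conclusions are uniform over these choices. Note also that every step with $ih<\ell y_0$ is retained.

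**Lemma 3.** *There are functions $\mathcal E_n\geq0$, with $\Delta=\int_{x>t}x\,\mathcal E_n(x)\,dF_0\le n^{-\kappa/2+o(1)}$, such that for large $n$*
$$\Big|\lambda(x)-\sum_j\omega_j(x)\lambda(\xi_j)\Big|\le\mathcal E_n(x),\qquad|\omega_j(x)|\le\{nF_0(C_j)\}^{1/2}\,\mathcal E_n(x)\tag{A2}$$
*for all $x>t$, all $\xi_j\in C_j$ and all $\lambda$ of the form (3).*

*Proof.* We first examine $\varphi$ and $D$. By partial fractions, for $z>v_m$,
$$\int_0^\infty e^{-z\theta}\varphi(\theta)\,d\theta=\sum_j\frac1{Q'(v_j)(z-v_j)}=\frac1{Q(z)}=\prod_{j\le k+2}\frac1{z-v_j}\prod_{j>k+2}\Big(1+\frac{2v_j}{z-v_j}\Big).\tag{A3}$$
So $\varphi$ is the convolution of $e^{\theta v_1}$ with a positive measure on $[0,\infty)$, and it is positive and nondecreasing for $\theta>0$. Termwise integration gives
$$D(v)=Q(v)\int_0^be^{v(b-\theta)}\varphi(\theta)\,d\theta\ge0.\tag{A4}$$
Put $H(v)=e^{-bv}\{Q(v)+D(v)/\varphi(b)\}$. If $\beta=0$, put $H=Q$ and absorb $c$ into $L$.

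We next bound both quantities in (A2) in terms of $H$. Let $f(z)=L(z/a)$. On the imaginary axis, $|Q(z)|=\prod_{j\le k+2}|z-v_j|\ge K^{-1}(1+|z|)^{k+2}$. Also $f/Q=O(|z|^{-2})$ at infinity in the right half-plane. Apply the residue theorem to $f(z)/Q(z)$ and to $f(z)/\{Q(z)(z-v)\}$ on half-planes that increase to $\operatorname{Re}z>0$. This gives
$$\Big|\sum_j\frac{f(v_j)}{Q'(v_j)}\Big|\le K,\qquad\Big|f(v)-\sum_jI_j(v)f(v_j)\Big|\le KQ(v).$$
Since $\sum_j\omega_j=1$ when $\beta>0$, the first quantity in (A2) is at most $KH(v)$.

For the second, we have $|Q'(v_j)|\ge K^{-1}|B'(v_j)|$, and $v-v_j\ge1$ for large $n$. By Lemma 2(iii),
$$|\omega_j(x)|\le H(v)\,e^{\ell-(1-b)v_j+o(\ell)}=H(v)\,n^{1/2+o(1)}\xi_j^{-\alpha/2}=H(v)\,n^{o(1)}\{nF_0(C_j)\}^{1/2}.$$

It remains to bound $H$. Put $y=v/\ell$ and $V(y)=U(y)+by$. Let $y^*=p(1-b)$ if $b>0$, and $y^*=\infty$ if $b=0$. We claim that, uniformly in $y\ge y_2$,
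$$H(v)\le v^{k+2}\exp\{-\ell V(y\wedge y^*)+o(\ell)\}.\tag{A5}$$
The term $e^{-bv}Q(v)$ obeys this bound by Lemma 2(i), because $Q(v)\le(2v)^{k+2}B(v)$ and $V(y)\ge V(y\wedge y^*)$ by Lemma 1.

For the other term, let $b>0$. Fix $\tilde y>y^*$ and put $b'=-U'(\tilde y)<b$. By (A3), $Q(\ell\tilde y)e^{-\ell\tilde y\theta}\varphi(\theta)$ is the density of a random variable $Z$. By Lemma 2(ii), for small $|z|$,
$$\ell^{-1}\log E(e^{\ell zZ})\to U(\tilde y-z)-U(\tilde y).$$
The limit has derivative $b'$ at $z=0$, so Chernoff's bound gives $Z\to b'$ in probability. Since $\varphi$ is nondecreasing, for large $n$,
$$\tfrac12\le\operatorname{pr}(2b'-b\le Z\le b)\le2Q(\ell\tilde y)\,e^{-\ell\tilde y(2b'-b)}\varphi(b).$$
Letting $\tilde y\downarrow y^*$ yields $\varphi(b)\ge\exp\{\ell V(y^*)-o(\ell)\}$.

If $y\le y^*$, the integral in (A4) is at most $e^{b\ell y^*}/Q(\ell y^*)=\exp\{\ell V(y^*)+o(\ell)\}$, so $D(v)/\varphi(b)\le Q(v)e^{o(\ell)}$. If $y>y^*$, then (A3) and (A4) give $D(v)\le e^{bv}$, so $e^{-bv}D(v)/\varphi(b)\le\exp\{-\ell V(y^*)+o(\ell)\}$. This proves (A5).

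Now $V\ge0$, and Lemma 1 with $s=w$ gives $V(y\wedge y^*)+(1-w-b)y\ge\kappa$. Hence (A2) holds with
$$\mathcal E_n(x)=n^{o(1)}(\log x)^{k+2}\min(1,\,n^{-\kappa/2}x^{\alpha-1}).$$
The bound on $\Delta$ follows from (A1) and the inequality $\min(1,z)\le z^{1-\varepsilon}$, on letting $\varepsilon\to0$. ∎

### A.3. Proof of Theorem 1

*Upper bound.* Let $0<\rho<\infty$ and take $P=F_0$ in (6). The first sum is unbiased for $\int_{x\le t}x\,dF$. Since $\lambda\le K(\log n)^k$ on $(1,t]$, its variance is at most $t^{2-\alpha}n^{-1+o(1)}=n^{-\kappa+o(1)}$.

With the $\xi_j$ drawn independently from $F_0(\cdot\mid C_j)$, the second sum has expectation
$$\sum_jE\{W_j(\xi_j)\lambda(\xi_j)\}=E\int_{x>t}x\sum_j\omega_j(x)\lambda(\xi_j)\,dF_0(x).\tag{A6}$$
By Lemma 3, this is within $\Delta$ of $\int_{x>t}x\,dF$. The same lemma gives $W_j^2\le nF_0(C_j)\Delta^2$, so the variance of the second sum is at most $\Delta^2\sum_jF(C_j)/F_0(C_j)\le\Delta^2n^{o(1)}$. The mean squared error is therefore at most $n^{-\kappa+o(1)}$.

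If $\rho=\infty$, apply this argument to ladders of arbitrarily large finite resolution and use Proposition 1.

If $\rho=0$, replace each $X_i>t$ by $\mu_t=E(Y\mid Y>t)=t^{1+o(1)}$ and take the sample average. The bias is $\int_{x>t}(\mu_t-x)(\lambda-c)\,dF_0$, which is at most $t^{1-\alpha-\beta+o(1)}$ in absolute value. The variance is at most $t^{2-\alpha+o(1)}/n$. Taking $t=n^{1/(\alpha+2\beta)}$ gives the exponent $1-w$.

*Lower bound.* We choose a value $0<h<\infty$, a set of zeros and a shift $d$, as follows.

* If $0<\rho<\infty$, take $h=a/\rho$ and $d=0$. The zeros are the values $a\log x_i$ at the retained support points.
* If $\rho=0$, take any $h$, and $d=0$. The zeros are the values $ih$ at the indices retained by the rule of §2.3, together with the $o(\ell)$ values $a\log x\in(0,\ell y_0]$ at support points.
* If $\rho=\infty$, take any $h$, and $d=y_0$. The zeros are the values $ih$ at the retained indices.

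Write $\kappa_h$ for the ratio of integrals in (2) at this $h$, and use the notation of §A.1 accordingly. Parts (i) and (ii) of Lemma 2 apply to the product $B$ with these zeros. For $x>1$ and $v=a\log x$, put
$$r(x)=x^{-\beta}e^{-\ell d}\,\frac{B(v+\ell d)}{1+v}.$$
In all three cases, at each support point either $r(x)=0$ or $v/\ell+d\ge y_0-o(1)$. Lemmas 1 and 2(i) then give $|r(x)|\le x^{-\beta}e^{v-\ell+o(\ell)}$ on the support. Since also $|r|\le1$, (A1) implies
$$\int_{x>1}r^2\,dF_0\le\int\min\{1,\,n^{-1+o(1)}x^\alpha\}\,dF_0\le n^{-1+o(1)}.\tag{A7}$$

Fix $y'\in(y_1,y_2)$. By (A1), (A7) and the Cauchy–Schwarz inequality, the range $0<v\le\ell(y'-d)$ contributes at most
$$\exp\{-\ell(1-wy'+wd)+o(\ell)\}$$
to $\int x|r|\,dF_0$. Here $1-wy'>\kappa_h$.

Beyond this range, $r$ is positive for large $n$. The interval $p(w)<v/\ell+d\le p(w)+\varepsilon$ has mass $x^{-\alpha+o(1)}$, where $x$ is its left endpoint, and $x^{1-\alpha-\beta}=e^{-(1-w)v}$. By Lemmas 1 and 2(ii), this interval contributes at least $\exp\{-\ell(\kappa_h+wd+K\varepsilon)-o(\ell)\}$. Since $\varepsilon$ is arbitrary,
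$$\int_{x>1}x\,r(x)\,dF_0\ge n^{-(\kappa_h+wd)/2-o(1)}.\tag{A8}$$

Let $\bar r=E\{r(Y)\mid Y>1\}$. Let $F_1$ agree with $F_0$ on $[0,1]$ and have density ratio $\lambda=1+\eta(r-\bar r)$ on $(1,\infty)$. By (A7), we can choose $\eta=n^{-o(1)}$ with $\eta\ell\to0$ and $\chi^2(F_1\,\|\,F_0)\le1/n$. Because $|B|\le1$ in the right half-plane, both $F_0$ and $F_1$ lie in $\mathcal F_\beta$ for large $n$. We have $|\bar r|\le n^{-1/2+o(1)}$ and $\kappa_h+wd<\kappa_h+wy_2=1$. So, by (A8), the two means differ by at least $n^{-(\kappa_h+wd)/2-o(1)}$.

When $\chi^2(F_1\,\|\,F_0)\le1/n$, every estimator has, at one of the two laws, mean squared error at least $(1+e^{1/2})^{-2}$ times the squared difference of the means (Brown & Low, 1996; Polyanskiy & Wu, 2019, proof of Theorem 1). The minimax risk is thus at least $n^{-\kappa_h-wd-o(1)}$. This proves the claim for $0<\rho<\infty$. For $\rho=0$, let $h\to\infty$. For $\rho=\infty$, let $h\to0$, so that $d\le\tanh(h/2)\to0$. In both cases Proposition 1 identifies the limit of $\kappa_h$.

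Finally, we check that $F_1$ is a tilt by a statistic of the form (4). The rational function $B(z+\ell d)/(1+z)$ is the Laplace transform of a real function $\zeta$ on $(0,\infty)$. On the imaginary axis, $|B(z+\ell d)|\le1$ and $|B'(z+\ell d)|\le2m/v_1=O(\ell)$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\|\zeta\|_1\le K(\|\zeta\|_2+\|\theta\zeta(\theta)\|_2)=O(\ell).$$
Hence $\lambda(x)-1=\int x^{-\theta}\,d\pi(\theta)$ for a signed measure $\pi$ on $\{0\}\cup[\beta,\infty)$ with total variation $O(\eta\ell)\to0$. Such measures are closed under convolution, so the logarithmic series shows that $\log\lambda$ has the same form. ∎

### A.4. Proof of Proposition 1

We have $\cosh h-\cosh hs=2\sinh\{h(1+s)/2\}\sinh\{h(1-s)/2\}$. With $G(z)=z\coth z$,
$$h\,\frac{\partial}{\partial h}\log(\cosh h-\cosh hs)=G\{h(1+s)/2\}+G\{h(1-s)/2\}.$$
Since $G''(z)=2(z\coth z-1)/\sinh^2z>0$, the right-hand side is strictly increasing in $s$. Write $p_h$ for $p$. For $h<h'$, the ratio $p_{h'}/p_h$ is therefore strictly decreasing, and so $\int_w^1p_{h'}<\int_w^1p_h$.

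The ratio $(\cosh h-\cosh hs)/(\cosh h-1)$ is at least $1-s^2$. It tends to $1-s^2$ as $h\to0$ and to $1$ as $h\to\infty$. Dominated convergence gives continuity, including at both endpoints. ∎

### A.5. Proof of Proposition 2

Let $\Psi(\theta)=\int\{\psi(y)-y\}y^{-\theta}\,dF_0(y)$. The identity function is not square integrable under $F_0$, so $\psi(y)-y$ does not vanish almost everywhere. Thus $\Psi$ is a nonzero analytic function on $(0,\infty)$, and there are $\theta>\beta$ arbitrarily close to $\beta$ with $\Psi(\theta)\ne0$.

Let $F_1\in\mathcal F_\beta$ have density ratio $c+x^{-\theta}/2$, where $c\in(1/2,1)$ makes it a probability law. The biases of $\hat\mu_t$ under $F_0$ and $F_1$ are
$$t^{1-\alpha}\Psi(0),\qquad c\,t^{1-\alpha}\Psi(0)+\tfrac12t^{1-\alpha-\theta}\Psi(\theta).$$
One of them is at least $t^{1-\alpha-\theta}|\Psi(\theta)|/4$ in absolute value. For $t\ge2$, the variance under $F_0$ is at least $n^{-1}F_0(t)\operatorname{var}(Y\mid Y\le t)\ge K^{-1}t^{2-\alpha}/n$. Whatever the value of $t$, the maximum risk is therefore at least a constant multiple of $n^{-1+(2-\alpha)/(\alpha+2\theta)}$. Now let $\theta\downarrow\beta$. ∎

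### A.6. Proof of Theorem 2

By Proposition 1, it suffices to treat a ladder of finite resolution, with $\kappa$ computed from that ladder. Since $\kappa>1-w\ge2-2\gamma$, we have $N\ge n$, and $nt^{-\alpha}$ is a positive power of $n$. Put
$$\pi_j=F_0(C_j),\qquad\hat\pi_j=\hat F_0(C_j),\qquad\hat\Delta=\int_{x>t}x\,\mathcal E_n\,d\hat F_0.$$
Then $\min_jn\pi_j$ grows at least as fast as a power of $n$. Because $m=O(\log n)$, the inequalities of Chebyshev and Markov show that, with probability tending to one,
$$|\hat\pi_j/\pi_j-1|\le(n\pi_j)^{-1/2}\log n\le\tfrac12\quad(j=1,\ldots,m),\qquad\hat\Delta\le\Delta\log n.\tag{A9}$$
Lemma 3 gives $|W_j|\le(n\pi_j)^{1/2}\hat\Delta$. Given a background sample satisfying (A9), the second sum in (6) has variance at most $\hat\Delta^2n^{o(1)}$ and expectation
$$\sum_j\frac{\pi_j}{\hat\pi_j}\int W_j\lambda\,dF_0(\cdot\mid C_j).$$
By (A9), replacing each $\pi_j/\hat\pi_j$ by $1$ changes this expression by at most $\hat\Delta n^{o(1)}$.

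Next, condition on which of the $Y_i$ fall in $C_j$ and on the values of all the others. This fixes $W_j$ and $\hat\Delta$, while the $N\hat\pi_j$ observations in $C_j$ remain independent with law $F_0(\cdot\mid C_j)$. Apply Chebyshev's inequality and a union bound over $j$. Outside an event of probability at most $m/(\log n)^2$, and on (A9), replacing every $F_0(\cdot\mid C_j)$ by $\hat F_0(\cdot\mid C_j)$ changes the expression by at most a further $\hat\Delta n^{o(1)}$.

What remains is (A6) with $\hat F_0$ in place of $F_0$. By Lemma 3, it is within $\hat\Delta$ of $\int_{x>t}x\lambda\,d\hat F_0$.

For independent centred variables and $1\le\theta\le2$, we have $E|\sum_iZ_i|^\theta\le2\sum_iE|Z_i|^\theta$ (von Bahr & Esseen, 1965). Hence, for $1<\theta<\alpha$,
$$E\,\Big|\int_{x>t}x\lambda\,d(\hat F_0-F_0)\Big|\le KN^{1/\theta-1}.$$
This is $O(n^{-\kappa/2+\varepsilon/2})$ when $\theta$ is close enough to $\alpha$. The first sum in (6) was treated in §A.3. All the bounds are uniform over $\mathcal F_\beta$, and (7) follows. ∎

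### A.7. Proof of Corollary 1

We use the device of Lepski (1991). The exponent $\kappa(\beta)$ is continuous in $\beta$, and it tends to $1$ as $\beta\to\infty$ because $\kappa\ge1-w$. Choose $0=\beta_0<\cdots<\beta_J<\beta_{J+1}=\infty$ so that $\kappa$ varies by less than $\varepsilon$ on each $[\beta_i,\beta_{i+1})$.

For each $i\le J$, form the closed interval of half-width $n^{-\kappa(\beta_i)/2+\varepsilon/4}$ around the estimator of Theorem 2 for $\beta_i$ and $\varepsilon/4$. Find the largest $i$ for which intervals $0,\ldots,i$ have a common point, and report the midpoint of their intersection.

Suppose that $\beta_i\le\beta<\beta_{i+1}$. Then $\mathcal F_\beta\subset\mathcal F_{\beta_j}$ for all $j\le i$, so intervals $0,\ldots,i$ all contain $\mu$ with probability tending to one. On that event the reported point lies in interval $i$. Its error is then at most $2n^{-\kappa(\beta)/2+3\varepsilon/4}$. ∎

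## References

Brahimi, B., Meraghni, D., Necir, A. & Yahia, D. (2013). A bias-reduced estimator for the mean of a heavy-tailed distribution with an infinite second moment. *J. Statist. Plan. Infer.* **143**. arXiv:1201.1578.

Brown, H. J. & Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Brown, L. D. & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–35.

Devroye, L., Lerasle, M., Lugosi, G. & Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–725.

Dragnev, P. D. & Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* **72**, 223–59.

Efron, B. & Tibshirani, R. (1996). Using specially designed exponential families for density estimation. *Ann. Statist.* **24**, 2431–61.

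Fithian, W. & Wager, S. (2015). Semiparametric exponential families for heavy-tailed data. *Biometrika* **102**, 486–93.

Hall, P. (1982). On some simple estimates of an exponent of regular variation. *J. R. Statist. Soc.* B **44**, 37–42.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Prob. Appl.* **35**, 454–66.

Li, C., Lin, L. & Dunson, D. B. (2019). On posterior consistency of tail index for Bayesian kernel mixture models. *Bernoulli* **25**. arXiv:1511.02775.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. *Statist. Prob. Lett.* **52**, 255–64.

Platte, R. B., Trefethen, L. N. & Kuijlaars, A. B. J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* **53**, 308–18.

Polyanskiy, Y. & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

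Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* **187**, 1213–28.

van Parys, B. P. G. & Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. New York: American Mathematical Society.
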